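\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Assumption}{Assumption}

\title{Learning rates that observe the error:\\ optimal convergence speed in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how small the mean squared error of a stochastic approximation can be at a given horizon $N$ when the learning rate may depend on the current error. Mounjid and Lehalle proposed a policy of this kind, with an error of order $1/N$. We answer in three parts. First, with one learning rate per state, as in tabular $Q$-learning, a simple policy converges exponentially fast although the noise does not vanish. Second, with a rate common to $d$ coordinates and Gaussian noise, we build policies with errors $\exp(-\Theta(N))$, $\exp(-\Theta((N/\log N)^{1/3}))$, $\Theta(N^{-2})$ and $\Theta(1/(N\log N))$ for $d=1,2,3,4$. Third, we prove that no policy does better, and that $1/N$ cannot be improved when $d\geq5$. In dimensions two and four we obtain the exact constants.
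\end{abstract}

\section{Introduction}

Let $\mathcal{Z}=\{1,\ldots,d\}$, and let $q^*\in\R^d$ be a zero of a function $M(q,z)=\E[m(q,X(z),z)]$ which is known only through samples. Reinforcement learning (RL) algorithms update the coordinate $Z_n$ visited at time $n$,
\begin{equation}
q_{n+1}(Z_n)=q_n(Z_n)-\gamma_n\, m(q_n,X_{n+1}(Z_n),Z_n), \label{eq:RL}
\end{equation}
and leave the others unchanged. The Robbins--Monro algorithm \cite{RM} moves all the coordinates with the same rate. With additive noise it is
\begin{equation}
q_{n+1}=q_n-\gamma_n\big(M(q_n)+\sigma\xi_{n+1}\big). \label{eq:RM}
\end{equation}
In both cases, well-tuned deterministic rates give the error $e_n=|q_n-q^*|^2$ a mean of order $1/n$. Mounjid and Lehalle \cite[Section 4.2]{ML} ask for the best policy $(\gamma_n)$ among those adapted to the errors themselves. They select the rate that minimizes a bound on the next error, which is proportional to $e_n$ near the solution. They prove it optimal at every horizon in a model where the fluctuation of the error does not depend on the rate. We solve this control problem for the actual recursions.

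Rates computed from the current error go back to Polyak \cite{Polyak}, and one-step optimal rates appear in \cite{GP,SZL}. The choice of the rate is treated as a control problem for the moments of the iterate in \cite{LTE}, and \cite{WRLG} shows that one-step optimization is harmful on ill-conditioned problems. The oracle schedule of \cite{PDF} attains the order $1/N$. The closest lower bound is that of Nguyen, Nguyen and van Dijk \cite{NND}, of order $1/N$ in every dimension for rates that know the \emph{expected} error. They extend it to an oracle that reveals the true gradient, but Theorem \ref{th:RL} below applies to the one-dimensional version of their hard instance, so the extension cannot hold there. Recent exact results concern predetermined rates \cite{GS}, or adaptive averaging and batching under prescribed rates \cite{SL}, and take the worst case over large dimensions.

Several ideas used here come from other problems. Multiplicative noise is known to stabilize scalar recursions almost surely \cite{AMR}, and a state-dependent variance is used for derivative-free search in \cite{ERY}. The works \cite{AZ,Clark,GPZ} steer a martingale to a target at a given time by varying its speed between two positive bounds. Our cube-root boundary in the plane is analogous to Kesten's for branching Brownian motion \cite{Kesten}, and our test functions follow the Lyapunov method of \cite{MPW}. To our knowledge, the speeds below have not appeared before.

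We obtain three results.
\begin{itemize}
\item For Algorithm \eqref{eq:RL}, a rate proportional to the \emph{square root} of the error converges exponentially in mean square. This covers discounted $Q$-learning.
\item For Algorithm \eqref{eq:RM} with Gaussian noise, we find the optimal error at horizon $N$ in every dimension. There are five regimes, and the order $1/N$ can be improved exactly when $d\leq4$. The lower bounds hold on each instance, even for policies that know $M$ and $q^*$.
\item We identify two constants. In the plane, the constant in the exponent is $(3\pi/2)^{2/3}$ for every instance. In dimension four, the leading constant is an explicit function of the Jacobian of $M$ at $q^*$.
\end{itemize}

Section \ref{sec:pol} defines the policies. Sections \ref{sec:RL} and \ref{sec:RM} state the results for Algorithms \eqref{eq:RL} and \eqref{eq:RM}, and Section \ref{sec:ex} gives examples. The appendices contain the proofs.

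\section{Learning rate policies}\label{sec:pol}

Let $\mathcal{F}_n$ be the information available just before the $(n+1)$-th sample is drawn, and write $\E_n=\E[\,\cdot\,|\mathcal{F}_n]$. The variables $q_n$ and $Z_n$ are $\mathcal{F}_n$-measurable, and $q_0\neq q^*$ is deterministic. A \emph{policy} is any real sequence $(\gamma_n)$ adapted to $(\mathcal{F}_n)$. It may depend on $q^*$ and on the horizon, but not on the sample that it multiplies.

The policy of \cite[Section 4.2]{ML} for the standard algorithm has the form
\begin{equation}
\gamma_n=c_1\frac{e_n}{e_n+c_2}. \label{eq:greedy}
\end{equation}
Its optimality \cite[Proposition 5]{ML} assumes that $e_{n+1}$ is a function of $(e_n,\gamma_n)$ plus a term that does not involve $\gamma_n$. In \eqref{eq:RM}, however, the main part of $e_{n+1}-\E_n e_{n+1}$ is $-2\gamma_n\sigma\langle q_n-q^*,\xi_{n+1}\rangle$. The rate therefore controls the variance of the error as well as its mean. All the gains below come from this second effect.

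\section{One learning rate per state}\label{sec:RL}

\subsection{Assumptions}
Write $x_n=q_n-q^*$ and $m_n=m(q_n,X_{n+1}(Z_n),Z_n)$. Let $A_n$ be the event $\{|x_n(Z_n)|=\|x_n\|_\infty\}$. The following conditions are required whatever the policy.

\begin{Assumption}[Drift and noise]\label{as:1}
There are $L,\sigma,B>0$ such that, on $A_n$,
$$x_n(Z_n)\,\E_n m_n\geq Lx_n(Z_n)^2,\qquad \E_n m_n^2\geq\sigma^2,\qquad \E_n|m_n|^3\leq B^3(1+|x_n(Z_n)|)^3 .$$
\end{Assumption}

The first inequality is Assumption 2 of \cite{ML}, imposed only at the worst coordinate. The second says that the noise never disappears.

\begin{Assumption}[Exploration]\label{as:2}
There are $T\in\mathbb{N}$ and $p>0$ such that, for all $n$ and $z$, we have $\P[Z_k=z\text{ for some }k\in[n,n+T)\,|\,\mathcal{F}_n]\geq p$.
\end{Assumption}

\subsection{Main result}
\begin{theo}\label{th:RL}
Under Assumptions \ref{as:1} and \ref{as:2}, run Algorithm \eqref{eq:RL} with
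$$\gamma_n=c\,\min(|x_n(Z_n)|,1)\,\mathbf{1}_{A_n},$$
where $c>0$ is small enough in terms of $L,\sigma,B$. Then there are $C,c'>0$ such that $\E e_n\leq C\exp(-c'n)$ for all $n$.
\end{theo}

The proof is in Appendix \ref{app:RL}. Near the solution, each update multiplies the error by a random factor whose logarithm has negative mean. The drift is needed only to stop rare large excursions from dominating $\E e_n$.

\section{A common learning rate}\label{sec:RM}

\subsection{Assumptions}
\begin{Assumption}[Gaussian model]\label{as:3}
In \eqref{eq:RM}, $\sigma>0$, and $\xi_{n+1}\sim\mathcal{N}(0,I_d)$ is independent of $\mathcal{F}_n$. The Borel map $M$ is differentiable at $q^*$, and for some $0<L\leq\Lambda$,
$$\langle M(q),q-q^*\rangle\geq L|q-q^*|^2,\qquad |M(q)|\leq\Lambda|q-q^*|,\qquad\forall q\in\R^d .$$
\end{Assumption}

This includes the gradient of any strongly convex $C^2$ function with bounded Hessian. We denote by $H$ the symmetric part of the Jacobian of $M$ at $q^*$, and by
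$$V_d(N)=\inf_\gamma\ \E e_N$$
the smallest mean squared error that a policy can achieve at time $N$.

\subsection{Main results}
\begin{theo}\label{th:main}
Under Assumption \ref{as:3}, the following holds as $N\to\infty$.
\begin{itemize}
\item If $d=1$, then $-\log V_1(N)=\Theta(N)$.
\item If $d=2$, then $\displaystyle -\log V_2(N)\sim\Big(\frac{3\pi}{2}\Big)^{2/3}\Big(\frac{N}{\log N}\Big)^{1/3}$.
\item If $d=3$, then $V_3(N)=\Theta(N^{-2})$.
\item If $d=4$, then $\displaystyle V_4(N)\sim\frac{192\,\sigma^2}{(\tr H)^2+2\tr (H^2)}\cdot\frac1{N\log N}$.
\item If $d\geq5$, then $V_d(N)=\Theta(1/N)$.
\end{itemize}
All these orders are attained by bounded non-negative rates that depend only on $N$, $n$ and $e_0,\ldots,e_n$.
\end{theo}

The policy \eqref{eq:greedy} obtains none of these gains.

\begin{prop}\label{pr:greedy}
Under Assumption \ref{as:3}, if $|\gamma_n|\leq Ce_n$ for all $n$, then $\sum_{n<N}\E e_n\geq c\log N$ for some $c>0$. In particular, $\E e_n$ is not $o(1/n)$.
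\end{prop}

Proposition \ref{pr:greedy} is proved in Appendix \ref{app:step} and Theorem \ref{th:main} in Appendix \ref{app:main}.

\subsection{The policies}
Let $r$ be the distance to $q^*$. The following heuristic explains the five regimes. When $r^2\ll\gamma\ll r$, the iterate moves like a Brownian motion whose clock is set by the policy. For $d\geq3$, an excursion from distance one reaches distance $\eps$ with probability of order $\eps^{d-2}$. The policy can repeat excursions until one succeeds and then set $\gamma=0$. Averaging needs $\eps^{-2}$ steps to reach the same distance. So repetition wins for $d\leq3$ and loses for $d\geq5$. For $d=4$ the two methods are comparable at every scale, and combining them gains a logarithm.

Table \ref{tab} summarizes the policies. Far from $q^*$, they all use a constant rate.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
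\hline
$d$ & Order of $\gamma$ near $q^*$ & Freeze the iterate when\\ \hline
1 & $r$ & never\\
2 & $r/\sqrt{\log N}$ & $\log(1/r)\gtrsim(k/\log N)^{1/3}$\\
3 & $r^{7/5}$ & $r\lesssim1/k$\\
4 & $r^2\log(1/r)$ & $r^2\lesssim1/(k\log k)$\\ \hline
\end{tabular}
\caption{Policies attaining the optimal speeds, with $k$ iterations left.}\label{tab}
\end{table}

\section{Some examples}\label{sec:ex}

\paragraph{Drift estimation.} As in \cite[Section 5.2]{ML}, we estimate a vector of drifts from noisy increments, so that $M(q)=q-q^*$. With Gaussian increments, the empirical mean has error $d\sigma^2/N$. By Theorem \ref{th:main}, a common rate that observes the error achieves the order $N^{-2}$ for three drifts and $(8+o(1))\sigma^2/(N\log N)$ for four. For five or more it gains at most a constant factor.

These gains require an outside measurement of the error. If $\gamma_n$ is computed from the samples alone, then $q_N$ is an estimator, and its worst-case error over $q^*$ is at least the minimax risk $d\sigma^2/N$. So no proxy of $e_n$ built from past increments, such as the one suggested in \cite{ML}, can reproduce them uniformly in $q^*$.

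\paragraph{$Q$-learning.} Take $m=q(u,a)-R-\rho\max_{a'}q(U',a')$, with reward $R$, next state $U'$ and discount $\rho<1$. The Bellman operator is a $\rho$-contraction for $\|\cdot\|_\infty$, so the first inequality of Assumption \ref{as:1} holds with $L=1-\rho$. The other two hold if, at every pair $(u,a)$, the reward has a finite third moment and is not a function of $U'$. Theorem \ref{th:RL} then applies whenever the state-action pairs form an irreducible Markov chain.

\appendix

\section{Proof of Theorem \ref{th:RL}}\label{app:RL}

Let $\varphi(x)=|x|^{1/2}+\kappa x^2$ with $\kappa=\sigma^2/(128B^2)$.

\paragraph{Step (i): one update.} On $A_n$, write $x=x_n(Z_n)$ and $x'=x_{n+1}(Z_n)$. If $|x|\leq1$, then $x'=x(1-u)$ with $u=c\,\mathrm{sgn}(x)m_n$, and $\E_nu\geq0$. For an absolute constant $C_0$ and all real $u$,
$$|1-u|^{1/2}\leq1-u/2-u^2/8+C_0|u|^3 .$$
For small $c$ this gives $\E_n|x'|^{1/2}\leq(1-c^2\sigma^2/16)|x|^{1/2}$. Also $\E_nx'^2\leq(1+4c^2B^2)x^2$. Since $x^2\leq|x|^{1/2}$, we get $\E_n\varphi(x')\leq\varphi(x)-c^2\sigma^2|x|^{1/2}/32$.

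If $|x|>1$, then $\E_nx'^2\leq(1-2cL+4c^2B^2)x^2\leq(1-cL)x^2$, and Jensen's inequality controls $\E_n|x'|^{1/2}$. In both cases $\E_n\varphi(x')\leq(1-\eta)\varphi(x)$ for a constant $\eta>0$.

\paragraph{Step (ii): one window.} By Step (i), $Y_n=\sum_z\varphi(x_n(z))$ is a supermartingale, and $\E_nY_{n+1}\leq(1-\eta/d)Y_n$ on $A_n$. After time $n$ the iterate does not move until some $A_k$ occurs. By Assumption \ref{as:2}, this happens before $n+T$ with conditional probability at least $p$. Hence $\E_nY_{n+T}\leq(1-p\eta/d)Y_n$. We conclude with $\kappa e_n\leq Y_n$. \qed

\section{One-step estimates and proof of Proposition \ref{pr:greedy}}\label{app:step}

From now on Assumption \ref{as:3} holds. We set $x=\Lambda(q-q^*)/\sigma$ and replace $(\gamma,M,\xi)$ by $(\Lambda\gamma,M/\sigma,-\xi)$. This reduces the proofs to $q^*=0$ and $\sigma=\Lambda=1$. One step from $x\neq0$ with rate $\gamma\in\R$ is then
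$$x'=y+\gamma\xi,\qquad y=x-\gamma M(x),\qquad\text{with}\quad |y|\geq(1-|\gamma|)|x| .$$
Almost surely $x'\ne0$. We use the notation
$$r=|x|,\quad\theta=x/r,\quad\ell=\log(1/r),\quad t=|\gamma|/r,\quad D=\ell'-\ell,\quad \D f=\E f(x')-f(x),$$
where $\ell'=\log(1/|x'|)$. The positive constants $c,C$ never depend on $x$, $\gamma$ or $N$.

\begin{lem}\label{lem:step}
\begin{itemize}
\item[(a)] For all $u>0$, $\P[|x'|\leq u\min(r,1)]\leq Cu^d$. Hence $\P[\ell'_+\geq\ell_++u]\leq C\e^{-du}$.
\item[(b)] If $t>0$, then $D$ is stochastically dominated by $-\log t-\log|\xi|$.
\item[(c)] If $r,t\leq1$, then $|\E D|\leq C(|\gamma|+t^2)$, $\E|D|^3\leq Ct^3$, and $t^2-Ct^3\leq\E D^2\leq t^2+\gamma^2+Ct^3$.
\item[(d)] If $0\leq\gamma\leq L$, then $|y|\leq r$ and $\D(r^2)\leq-L\gamma r^2+d\gamma^2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $a=\min(r,1)$. If $|\gamma|\geq a/2$, the density of $x'$ is at most $Ca^{-d}$. Otherwise $|y|\geq a/2$, and on the ball of radius $a/4$ around $0$ the density is at most $C|\gamma|^{-d}\e^{-a^2/(32\gamma^2)}\leq Ca^{-d}$. The cases $u>1/4$ and $\gamma=0$ are trivial.

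(b) This is Anderson's inequality $\P[|y+\gamma\xi|\leq u]\leq\P[|\gamma\xi|\leq u]$, see \cite{Anderson}.

(c) Let $v=(x'-x)/r$, so that $|v|\leq t(1+|\xi|)$. On $\{|v|\leq1/2\}$ we have $D=-\langle\theta,v\rangle+O(|v|^2)$. The variable $\langle\theta,v\rangle$ has variance $t^2$ and a mean of size at most $|\gamma|$. The complementary event has probability $O(t^k)$ for every $k$. It is negligible because all the moments of $D$ are bounded, by (a) and $-D\leq|v|$.

(d) This follows from $|y|^2\leq(1-2L\gamma+\gamma^2)r^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:greedy}]
Here $t\leq Cr$. For small $r$ we have $\ell'_+\leq\ell+D+D^2$, so (c) gives $\D(\ell_+)\leq Cr^2$. For the other values of $r$ the same bound follows from (a). Let $S_n=\sum_{k<n}\E r_k^2$. By Jensen's inequality,
$$S_{n+1}-S_n\geq\exp(-2\E(\ell_n)_+)\geq c\,\e^{-CS_n}.$$
So $\e^{CS_n}$ increases by at least a positive constant at each step.
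\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{The cases $d=1$ and $d\geq5$, and the lower bound for $d=3$}

\paragraph{Case $d=1$.} The upper bound on $V_1$ is Theorem \ref{th:RL} with a single state. For every policy, Lemma \ref{lem:step}(a) gives $\E(\ell_N)_+\leq CN$. By Jensen's inequality, $\E r_N^2\geq\e^{-2CN}$.

\paragraph{Case $d=3$, lower bound.} Let $a=\E|x'|^{-1}$. Since $1/r$ is superharmonic, $a|y|\leq1$. By Lemma \ref{lem:step}(b), $a|\gamma|\leq\E|\xi|^{-1}\leq1$. Multiplying $1\leq|y|/r+|\gamma|$ by $a$ gives $a\leq1/r+1$. Thus $\E r_N^{-1}\leq r_0^{-1}+N$, and $\E r_N^2\geq(r_0^{-1}+N)^{-2}$.

\paragraph{Case $d\geq5$.} For $\eta>0$, the function $u(s,y)=(|y|^2+(d-4)s+\eta)^{-1}$ satisfies
$$\tfrac12\Delta u=-du^2+4|y|^2u^3\leq-(d-4)u^2=\partial_su .$$
So $u(\gamma^2-s,y+W_s)$ is a supermartingale on $[0,\gamma^2]$, where $W$ is a Brownian motion. Letting $\eta\to0$, we get
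$$\E|x'|^{-2}\leq\frac1{|y|^2+(d-4)\gamma^2}\leq\frac1{r^2}+\frac1{d-4}.$$
The last step is the Cauchy--Schwarz inequality applied to $1\leq|y|/r+|\gamma|$. Hence $\E r_N^2\geq(r_0^{-2}+N/(d-4))^{-1}$. Conversely, Lemma \ref{lem:step}(d) and an induction show that $\gamma_n=2L/(L^2n+2)$ gives $\E r_N^2\leq C/N$.

\subsection{The upper bounds for $d=3$ and $d=4$}

Fix $\eps\in(0,1/4)$. In Steps (i), (iii) and (iv) the constants may depend on $\eps$.

\paragraph{Step (i): a truncated expansion.} Let $\Psi\geq0$ satisfy $|\nabla^j\Psi|\leq C\Psi(x)r^{-j}$ for $j\leq3$ on the ball of centre $x$ and radius $r/2$. For $r,t\leq1$ we have
\begin{align}
\D^\circ\Psi&:=\E\min\big(\Psi(x'),(1+\tfrac\eps2)\Psi(x)\big)-\Psi(x)\nonumber\\
&\geq-\gamma\langle M(x),\nabla\Psi(x)\rangle+\tfrac{\gamma^2}2\Delta\Psi(x)-C\Psi(x)(t^3+\gamma^2). \label{eq:taylor}
\end{align}
Indeed, the minimum is at least the second-order Taylor polynomial of $\Psi$ at $x$ minus $C\Psi(x)|x'-x|^3/r^3$. For $|x'-x|\leq cr$ this is Taylor's formula. Otherwise this lower bound is negative once $C$ is large. Taking expectations gives \eqref{eq:taylor}.

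\paragraph{Step (ii): test functions.} We need a rule $\Gamma(x)$, tending to $0$ at the origin, and two functions $\Psi,\tilde\Psi\geq0$. These functions must be continuous on $\R^d\setminus\{0\}$, vanish for $r\geq2$ and tend to infinity at $0$. With $\gamma=\Gamma(x)$ they must satisfy
\begin{equation}
\D^\circ\Psi\geq1+\eps/2,\qquad\D^\circ\tilde\Psi\geq c\,\ell^{-1/2},\qquad\text{for all small }r. \label{eq:pair}
\end{equation}

For $d=3$, take $\tilde\Psi=(r^{-1}-r^{-4/5})_+$, $\Psi=25\tilde\Psi$ and $\Gamma=r^{7/5}$. Then $\Delta\tilde\Psi=\frac4{25}r^{-14/5}$ for $r<1$, and the right-hand side of \eqref{eq:taylor} for $\tilde\Psi$ tends to $2/25$. This proves \eqref{eq:pair}.

For $d=4$, let $\mu(\theta)=\langle H\theta,\theta\rangle\geq L$. The mean of $\mu^2$ on the unit sphere is
$$\nu=\big((\tr H)^2+2\tr(H^2)\big)/24 ,$$
and our goal is to prove $V_4(N)\sim8/(\nu N\log N)$. The function $2-2\mu^2/\nu$ has mean zero, so it equals $\Delta_Sg$ for a smooth $g$, where $\Delta_S$ is the spherical Laplacian. Let $\zeta:\R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $p\in\{1,3/2\}$ and a large constant $K$, set
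$$z=K+\ell,\qquad\Phi_p(x)=\frac{\zeta(r)}{\nu r^2}\big(z^{-p}+p\,g(\theta)z^{-p-1}\big)\geq0 .$$
In $\R^4$ we have $\Delta(r^{-2}\psi(\ell,\theta))=r^{-4}(\partial_\ell^2\psi+2\partial_\ell\psi+\Delta_S\psi)$. So for $r\leq1$, uniformly in $K$,
\begin{equation}
\Phi_p=\frac{1+O(1/z)}{\nu r^2z^p},\qquad\nabla\Phi_p=-\frac{2\theta+O(1/z)}{\nu r^3z^p},\qquad\Delta\Phi_p=-\frac{2p\mu^2+O(1/z)}{\nu^2r^4z^{p+1}}. \label{eq:Phi}
\end{equation}
Moreover $\langle M(x),\theta\rangle=r(\mu+o(1))$ as $r\to0$. With $\Gamma=\nu r^2z/\mu(\theta)$, Inequality \eqref{eq:taylor} gives $\D^\circ\Phi_p\geq(2-p-o(1))z^{1-p}$. Thus \eqref{eq:pair} holds with $\Psi=(1+\eps)\Phi_1$ and $\tilde\Psi=\Phi_{3/2}$.

\paragraph{Step (iii): a global drift inequality.} Choose $T$ so large that \eqref{eq:pair} and $\Gamma\leq L$ hold on $I=\{\tilde\Psi>T\}$. Use $\gamma=\Gamma(x)$ on $I$ and $\gamma=L$ elsewhere. Let $B=2/L^2$ and $f=\Psi+A(\tilde\Psi-T)_+$. We claim that, if $A$ is large enough, $F\geq AT$ and $f(x)\leq F$, then
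\begin{equation}
\E\big[\min(f(x'),(1+\eps)F)-B|x'|^2\big]\geq f(x)-Br^2+1+r^2. \label{eq:global}
\end{equation}
The minimum in \eqref{eq:global} is at least
$$\min\big(\Psi(x'),(1+\tfrac\eps2)\Psi(x)\big)+A\Big(\min\big(\tilde\Psi(x'),(1+\tfrac\eps2)\max(\tilde\Psi(x),T)\big)-T\Big)_+ .$$
The mean of this variable is $f(x)+\D^\circ\Psi+Aj(x)$, where $j\geq\D^\circ\tilde\Psi$ on $I$ and $j\geq\frac{\eps T}2\P[\tilde\Psi(x')\geq2T]$ off $I$. So $j$ is positive, and bounded away from zero on compact subsets of $\R^d\setminus\{0\}$.

By \eqref{eq:pair} and Lemma \ref{lem:step}(d), the function $\D^\circ\Psi-B\D(r^2)-1-r^2$ is non-negative for small $r$ and for large $r$, and bounded below in between. A large $A$ therefore gives \eqref{eq:global}.

\paragraph{Step (iv): the stopping rule.} For a large constant $k_*$, set
$$k_n=k_*+N-n,\qquad F_n=\frac{k_n}{2+4\eps},\qquad\tau=N\wedge\inf\{n:f(x_n)>F_{n+1}\}.$$
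We follow the rule of Step (iii) before $\tau$ and take $\gamma=0$ afterwards. For $i=1,2$, let $c_i=(2+4\eps)/i$ and
$$U^i_n=c_i-\min(f(x_n)/F_n,1+\eps)+Br_n^2/F_n .$$
On $\{\tau>n\}$, Inequality \eqref{eq:global} with $F=F_{n+1}$ gives
$$\E_nU^i_{n+1}\leq c_i-\frac{f(x_n)+1}{F_{n+1}}+\frac{(B-1)r_n^2}{F_{n+1}}\leq\Big(1-\frac i{k_n}\Big)U_n^i .$$
The second inequality uses $c_iF_n=k_n/i$, and also $(B-1)/F_{n+1}\leq(1-2/k_n)B/F_n$, which holds for large $k_*$.

Since $1-i/k\leq(1-1/k)^i$, the process $U_n^i/k_n^i$ stopped at $\tau$ is a supermartingale. We have $U_n^1\geq1$ and $U_n^2\geq\eps+Br_n^2/F_n$. Therefore
\begin{equation}
\E k_\tau^{-1}\leq\frac{2+4\eps+o(1)}N,\qquad\E k_\tau^{-2}+\E[r_N^2;\tau=N]\leq\frac C{N^2}. \label{eq:tau}
\end{equation}

For $d=3$ we have $f\leq C/r$. So $r_N^2\leq Ck_\tau^{-2}$ on $\{\tau<N\}$, and $V_3(N)\leq C/N^2$.

For $d=4$ we have $f\leq C/r^2$, and $f\sim(2+2\eps)/(\nu r^2\log r^{-2})$ at the origin. On $\{\tau<N\}$, we separate the cases $k_\tau\geq N/\log^2N$ and $k_\tau<N/\log^2N$ to get
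$$r_N^2\leq\frac{(2+2\eps)(2+4\eps)+o(1)}{\nu k_\tau\log N}+\frac{CN}{k_\tau^2\log^2N}.$$
By \eqref{eq:tau}, and since $\eps$ is arbitrary, $\limsup V_4(N)N\log N\leq8/\nu$.

This last policy uses the direction $\theta$. If we replace $(g,\mu,\nu)$ by $(0,L,L^2)$ in the definitions of $\Phi_p$ and $\Gamma$, then \eqref{eq:pair} still holds, because $\langle M(x),\theta\rangle\geq Lr$. The resulting policy sees only the errors and gives the constant $8/L^2$.

\subsection{The lower bound for $d=4$}

Write $\Phi=\Phi_1$. The next lemma says that no rate increases $\Phi$ much faster than at unit speed, and that any noticeable increase comes with large fluctuations.

\begin{lem}\label{lem:four}
Let $\eps\in(0,1/4)$ and $R>0$. If $K$ is large enough, then $\D\Phi\leq1+\eps$ for all $x$ and $\gamma$. Moreover, whenever $\D\Phi>\eps$,
$$\E\big[(\Phi(x')-\Phi(x))^2;\ |\Phi(x')-\Phi(x)|\leq\Phi(x)/2\big]\geq R\,\Phi(x).$$
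\end{lem}

\begin{proof}
We choose, in this order, $t_1$ large, $t_0$ small, $r_*$ small and $K$ large. The constants $c,C$ do not depend on $K$.

\emph{Case $r>r_*$.} Since $\Phi(x')\leq C/(K|x'|^2)$, Lemma \ref{lem:step}(a) gives $\D\Phi\leq C/(Kr_*^2)\leq\eps$.

\emph{Case $r\leq r_*$ and $t\geq t_1$.} When $\Phi(x')\neq0$ we have $(K+\ell)/(K+\ell')\leq1+D_-$. Hence $\Phi(x')\leq C(\e^{2D}+\e^D)\Phi(x)$. Lemma \ref{lem:step}(b) gives $\E\Phi(x')\leq C\Phi(x)/t_1$, so $\D\Phi\leq0$.

In the two remaining cases, $|\gamma|\leq1$ and $|y-x|\leq t_1r^2$. The function $\Delta\Phi$ is negative in the punctured unit ball and at most $C/K$ outside it. Since $\Phi\geq0$ and Brownian motion does not hit points, It\^o's formula and Fatou's lemma give
\begin{equation}
\E\Phi(x')\leq\Phi(y)-\frac12\int_0^{\gamma^2}\E\big[|\Delta\Phi(y+W_s)|;\ |y+W_s|\leq1\big]ds+\frac CK. \label{eq:ito}
\end{equation}

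\emph{Case $r\leq r_*$ and $t_0<t<t_1$.} On the ball of radius $r$ around $0$, the density of $y+W_s$ integrated over $s\in[0,\gamma^2]$ is at least $c(t_0)r^{-2}$. By \eqref{eq:Phi}, the integral of $|\Delta\Phi|$ over this ball is at least $c/z$. So the integral in \eqref{eq:ito} is at least $c(t_0)\Phi(x)$. On the other hand, $\Phi(y)-\Phi(x)\leq Ct_1r\Phi(x)$. For small $r_*$ we obtain $\D\Phi\leq C/K\leq\eps$.

\emph{Case $r\leq r_*$ and $t\leq t_0$.} Let $b=|\gamma|\mu(\theta)/(\nu r^2z)$. In \eqref{eq:ito} we keep only the event $|W_s|\leq\sqrt{t_0}\,r$, whose probability is at least $1-4t_0$. Then \eqref{eq:Phi} gives
$$\D\Phi\leq(2+\eta)b-(1-\eta)b^2+\eta,$$
where $\eta$ is as small as we wish if $t_0$, $r_*$ and $1/K$ are small. This proves $\D\Phi\leq1+\eps$.

Finally, $\D\Phi>\eps$ can occur only in this last case. It forces $b\geq\eps/4$, and thus $t\geq c\eps rz$. The event $\{|\xi|\leq2,\ \langle\xi,\theta\rangle\geq1\}$ has a fixed positive probability. On it, \eqref{eq:Phi} gives $ct\Phi(x)\leq|\Phi(x')-\Phi(x)|\leq\Phi(x)/2$. The truncated second moment is therefore at least $ct^2\Phi(x)^2\geq c\eps^2K\Phi(x)\geq R\Phi(x)$.
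\end{proof}

\paragraph{Step (i): a submartingale.} Let $\alpha=6\eps$ and $u_k(h)=k^{-1-\alpha}U(h/k)$, where
$$U(w)=\begin{cases}4(1-w)+\eps(1-2w)^2,&0\leq w\leq1/2,\\ 1/w,&w\geq1/2.\end{cases}$$
The function $U$ is $C^1$, convex and decreasing. It satisfies $U\leq\min(5,1/w)$, $(wU)'\geq0$ and $|U'|\leq\min(3U,4+4\eps)$. Let $\underline{U}''(w)$ be the essential infimum of $U''$ on $[w/2,3w/2]$. We fix $R$ such that $\frac12Rw\,\underline{U}''(w)\geq(1+\eps)|U'(w)|$ for all $w\geq\eps$, and we take $K$ from Lemma \ref{lem:four}.

We claim that, for large $k$ and all $x,\gamma$,
\begin{equation}
\E u_k(\Phi(x'))\geq u_{k+1}(\Phi(x)). \label{eq:sub}
\end{equation}
Write $h=\Phi(x)$ and $w=h/k$. By convexity and Lemma \ref{lem:four},
$$k^{2+\alpha}\big(u_k(h)-\E u_k(\Phi(x'))\big)\leq
\begin{cases}3\eps U(w),&\text{if }\D\Phi\leq\eps,\\ 4(1+\eps)^2,&\text{if }w\leq\eps,\\ 0,&\text{otherwise.}\end{cases}$$
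On the other hand, $u_k(h)-u_{k+1}(h)=\int_k^{k+1}j^{-2-\alpha}Q(h/j)\,dj$ with $Q=\alpha U+(wU)'$. We always have $Q(h/j)\geq6\eps U(w)$. If $w\leq\eps$, we also have $Q(h/j)\geq4(1+4\eps-7\eps^2)>4(1+\eps)^2$. This proves \eqref{eq:sub}.

\paragraph{Step (ii): conclusion.} Apply \eqref{eq:sub} along the trajectory, with $k$ decreasing from $(1+\eps)N$ to $\eps N$. For every policy, the variable $Y=U(\Phi(x_N)/(\eps N))/(\eps N)$ satisfies
$$\E Y\geq\Big(\frac\eps{1+\eps}\Big)^{6\eps}\frac{4-o(1)}{(1+\eps)N},\qquad Y\leq\min\Big(\frac5{\eps N},\frac1{\Phi(x_N)}\Big).$$
The second bound implies, uniformly in $x_N$,
$$Y\leq(1+o(1))\tfrac\nu2\,r_N^2\log N+o(1/N).$$
Indeed, if $r_N^2\geq1/N$ we use $Y\leq5/(\eps N)$. If $1/(N\log^3N)\leq r_N^2\leq1/N$, we use \eqref{eq:Phi} with $z\sim\frac12\log N$. For smaller $r_N$ we have $1/\Phi(x_N)=O(1/(N\log^2N))$. Taking expectations and letting $\eps\to0$ gives $\liminf V_4(N)N\log N\geq8/\nu$.

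\subsection{The case $d=2$}

We use the notation
$$\lambda=\Big(\frac N{\log N}\Big)^{1/3},\quad s=\frac1{2\log\lambda},\quad\rho(a)=\frac{\pi^2s}{8a^2\lambda^2},\quad\beta=\frac{3\pi^2}{16},\quad G_\eps(u)=(\eps^3+12\beta u)^{1/3}.$$
Then $N\rho(a)\sim\beta\lambda/a^2$, $G_\eps'=4\beta/G_\eps^2$ and $G_0(1)=(3\pi/2)^{2/3}$. Constants may depend on $\eps$ and $a$.

The mean of $\log|\cdot|$ over a circle of centre $y$ and radius $u$ is $\log\max(|y|,u)$. Hence
\begin{equation}
\E\log|x'|=\E\log\max(|y|,|\gamma||\xi|). \label{eq:circle}
\end{equation}
Let $\delta(t)=\E(\log(t|\xi|))_+=\int_1^\infty\e^{-u^2/(2t^2)}\frac{du}u$. This function is increasing, $\delta(t)\leq t^2\e^{-1/(2t^2)}$, and $\log\delta(t)\sim-1/(2t^2)$ as $t\to0$.

\subsubsection{The upper bound}

Fix a small $\eps>0$. Let $a_n=G_\eps(1-n/N)/2$ and $\tau=N\wedge\inf\{n:\ell_n>a_n\lambda\}$. Before $\tau$, we use $\gamma=L$ if $\ell\leq1$, and $\gamma=tr$ with $t^2=(1-\eps)s$ if $\ell>1$. From $\tau$ on, $\gamma=0$. For a small constant $\kappa>0$, define
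$$\omega_n=\frac{(1-\eps)\pi}{2a_n\lambda},\qquad\chi_n(\ell)=\cos\min\Big(\omega_n\max(\ell,1),(1-\tfrac\eps2)\tfrac\pi2\Big),\qquad U_n(x)=\chi_n(\ell)+\frac{\kappa r^2}{\lambda^2}.$$
We have $\chi_n\geq c$ and $U_{n+1}\leq U_n$. We claim that, for large $N$ and $\ell\leq a_n\lambda$,
\begin{equation}
\D U_n\leq-(1-\eps)^4\rho(a_n)U_n. \label{eq:two}
\end{equation}
We drop the index $n$ in the proof.

\paragraph{Case (i): $\ell>1$.} The difference $\chi(\ell+D)-\cos(\omega(\ell+D))$ is non-positive if $|D|\leq1$, and is always at most $C\omega^2D^2$. Hence
$$\chi(\ell+D)\leq\chi(\ell)-\omega D\sin(\omega\ell)-\tfrac12\omega^2D^2\chi(\ell)+C\omega^2|D|^3 .$$
By \eqref{eq:circle} and $|y|\leq r$, we have $-\E D\leq\delta(t)\leq t^2\lambda^{-1/(1-\eps)}=o(\omega t^2)$. Lemma \ref{lem:step}(c) then gives $\D\chi\leq-(\frac12-o(1))\omega^2t^2\chi$. Moreover $\D(r^2)\leq2t^2$, $U=(1+o(1))\chi$ and $\frac12\omega^2t^2=(1-\eps)^3\rho(a)$. This proves \eqref{eq:two} for small $\kappa$.

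\paragraph{Case (ii): $\ell\leq1$.} Here $\chi(\ell)$ is maximal, so $\D\chi\leq-c\lambda^{-2}\P[\ell'\geq2]$. This probability is bounded below for $r\leq2$. Also $\D(r^2)\leq L^2(2-r^2)$. For small $\kappa$ we get $\D U\leq-c\lambda^{-2}(1+r^2)$. This implies \eqref{eq:two}, because $\rho(a)=o(\lambda^{-2})$.

\medskip
Iterating \eqref{eq:two} and comparing $\sum_{k<n}\rho(a_k)$ with an integral, we obtain, uniformly in $n\leq N$,
$$\E[U_n(x_n);\tau\geq n]\leq\exp\big(-(1-\eps)^4(G_\eps(1)-2a_n)\lambda+o(\lambda)\big).$$
Since $U_n\geq c+\kappa r^2/\lambda^2$, $2a_N=\eps$ and $\log N=o(\lambda)$,
$$\E r_N^2\leq\sum_{n<N}\P[\tau\geq n]\,\e^{-2a_n\lambda}+\E[r_N^2;\tau=N]\leq\exp\big(-(1-\eps)^4(G_\eps(1)-\eps)\lambda+o(\lambda)\big).$$
Letting $\eps\to0$ gives $\liminf(-\log V_2(N))/\lambda\geq G_0(1)$.

\subsubsection{The lower bound}

\paragraph{Step (i): bounds valid for every rate.} Let $r\leq1/2$. If $t\leq1$, set $\bar D=D$ and $\bar\delta=\delta(t)$. If $t>1$, set $\bar D=-\log|\xi|$ and $\bar\delta=\E\log|\xi|$. This last number is positive, because it is half the difference between $\log2$ and Euler's constant. By Lemma \ref{lem:step} and \eqref{eq:circle}, $\bar D$ stochastically dominates $D$, and
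$$\E\bar D\leq2r-\bar\delta,\qquad\E|\bar D|^3\leq C,\qquad\E\,\e^{-\bar D}\leq C .$$
For the first bound we used $\max(|y|,|\gamma||\xi|)\geq(1-r)\,r\max(1,t|\xi|)$ when $t\leq1$. Since $u_+\leq u+\e^{-u}$ and $u_+^2\leq u^2$, we deduce
\begin{equation}
\D(\ell_+)\leq Cr,\qquad\D(\ell_+^2)\leq C-2\ell\bar\delta. \label{eq:ell}
\end{equation}
For $r>1/2$, Lemma \ref{lem:step}(a) gives $\D(\ell_+^2)\leq C$.

\paragraph{Step (ii): staying away from the solution.} Fix $a,\eps,T>0$, and let $\rho=\rho(a)$ and $b=\lfloor T/\rho\rfloor$. We show that, for large $N$, every policy started from a point with $\ell\leq\sqrt\lambda$ satisfies
\begin{equation}
\P[\ell_b\leq(a+\eps)\lambda]\geq\tfrac12\e^{-(1+\eps)T}. \label{eq:surv}
\end{equation}
Let $\lambda'=\lambda/\log\lambda$, $\omega=\pi/(2a\lambda)$, and
$$\chi(\ell)=\cos\min(\omega(\ell-\lambda')_+,\pi),\qquad Y(\ell)=\chi(\ell)-\frac{\ell_+^2}{(\lambda\log\lambda)^2}.$$
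We claim that, uniformly in $\gamma$ and in $\ell\leq\lambda'+a\lambda$,
\begin{equation}
\D Y\geq-(1+\eps)\rho Y-o(\rho). \label{eq:Y}
\end{equation}
In this range $0\leq\chi=Y+o(1)$. Note also that $(\lambda\log\lambda)^{-2}=o(\rho)$.

If $\ell\leq\lambda'/2$, then $\D\chi\geq-C\e^{-\lambda'}$ by Lemma \ref{lem:step}(a), and \eqref{eq:Y} follows from Step (i).

Now let $\ell>\lambda'/2$. The function $\chi$ is $C^1$, with $-\omega\leq\chi'\leq0$ and $\chi''\geq-\omega^2\chi_+$ almost everywhere. Taylor's formula gives
$$\D\chi\geq\E\chi(\ell+\bar D)-\chi(\ell)\geq-2\omega r-\tfrac12\omega^2\chi(\ell)\,\E\bar D^2-C\omega^3 .$$
The first and last terms are $o(\rho)$. If $t^2\leq(1+\eps)s$, then $\E\bar D^2\leq(1+\eps+o(1))s$, and \eqref{eq:Y} follows from $\rho=\omega^2s/2$. Otherwise $\bar\delta\geq\lambda^{-1/(1+\eps)-o(1)}$. The term $2\ell\bar\delta/(\lambda\log\lambda)^2$ provided by \eqref{eq:ell} is then much larger than $\omega^2$, and $\D Y\geq0$. This proves \eqref{eq:Y}.

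Let $\tau$ be the first time at which $\ell_n>\lambda'+a\lambda$. Since $Y(\ell_\tau)\leq0$, the numbers $y_n=\E[Y(\ell_n);\tau>n]$ satisfy $y_{n+1}\geq(1-(1+\eps)\rho)y_n-o(\rho)$, with $y_0=1-o(1)$. Since $Y\leq1$, we get $\P[\tau>b]\geq y_b\geq\e^{-(1+\eps)T}-o(1)$. This gives \eqref{eq:surv}.

\paragraph{Step (iii): renewal.} Let $v(n)$ be the infimum of $\E r_n^2$ over all policies and all starting points with $\ell\leq\sqrt\lambda$. It is non-increasing in $n$, because a policy may wait with $\gamma=0$.

Consider a policy with horizon $n\leq N$, started from $\ell\leq(a+\eps)\lambda$. Let $\tau'=n\wedge\inf\{k:\ell_k\leq\sqrt\lambda\}$. By \eqref{eq:ell},
$$\E(\ell_{\tau'})_+\leq(a+\eps)\lambda+CN\e^{-\sqrt\lambda}.$$
By Markov's inequality, $\ell_{\tau'}\leq(a+2\eps)\lambda$ with probability at least $p=\eps/(2a+4\eps)$ for large $N$. On this event there are two possibilities. Either $\ell_{\tau'}\leq\sqrt\lambda$, and the conditional mean of $r_n^2$ is at least $v(n-\tau')\geq v(n)$. Or $\tau'=n$, and $r_n^2\geq\e^{-2(a+2\eps)\lambda}$.

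Choose $T$ such that $p/2\geq\e^{-\eps T}$. Combining the above with \eqref{eq:surv}, we get
\begin{equation}
v(n+b)\geq\e^{-(1+2\eps)T}\min\big(v(n),\e^{-2(a+2\eps)\lambda}\big),\qquad\forall n\leq N. \label{eq:ren}
\end{equation}

\paragraph{Step (iv): conclusion.} For $u\in[0,1]$, let $J(u)=\limsup_N(-\log v(\lfloor uN\rfloor))/\lambda$. Then $J(0)=0$. We iterate \eqref{eq:ren} $hN/b+O(1)$ times, use $TN/b\sim\beta\lambda/a^2$, and let $\eps\to0$. This gives
$$J(u+h)\leq\max(J(u),2a)+\beta h/a^2,\qquad\forall a>0,\quad0\leq u<u+h\leq1 .$$
Fix $\eta>0$ and take $2a=G_\eta(u)$, so that $\beta/a^2=G_\eta'(u)$. Then $(J-G_\eta)_+$ increases by at most $O(h^2)$ between $u$ and $u+h$. Summing over a grid of mesh $h\to0$ gives $J(1)\leq G_\eta(1)$, and letting $\eta\to0$ gives $J(1)\leq G_0(1)$. Since $V_2(N)\geq v(N)$ for large $N$, the proof of Theorem \ref{th:main} is complete. \qed

\end{document}
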